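\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Tight Budget-adaptivity Gaps for Stochastic Multi-round\\ Optimization under General Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic multi-round optimization, a policy adaptively selects items in several independent rounds, subject to a constraint on how many it selects in each. The \emph{budget-adaptivity gap} of Auletta, Ferraioli and Vinci measures what is lost by fixing these numbers in advance. They placed it between $e/(e-1)$ and $2$ for strongly adaptive submodular objectives and a single total budget.

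We determine the worst-case gap over arbitrary downward-closed constraints. We only require the monotone objectives to be \emph{history-bounded}: no observation makes $k$ further items worth more than $k$ items were worth at the start. If the values of the rounds are added, the gap is exactly $e$. If the rounds are coupled by a monotone submodular function with history-bounded marginals, it is exactly $e+1$. Both bounds are tight for weighted influence maximization.

For a total budget of at least $2+\sqrt2$ times the number of items, we show that the gap of additive history-bounded instances is exactly $1+1/\sqrt2$. In the original setting, we show that the gap is larger than $1.584$ and at most $15/8$. Thus neither of the known bounds is tight there, although the exact value remains open.
\end{abstract}

\noindent{\bf Keywords:} Stochastic Adaptive Optimization; Adaptivity Gap; Influence Maximization.

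\section{Introduction}
Consider a viral marketing campaign that runs over many periods. In each period the advertiser seeds some nodes of a network, watching the cascade of each seed before choosing the next \cite{KKT03,GK11}. Two kinds of decisions can react to these observations: \emph{which} nodes to seed, and \emph{how many}. The first is a local matter. The second is usually settled in advance, since it commits money and staff that the periods share. It is therefore natural to ask how much is lost by a \emph{partially adaptive} policy, which fixes the budget of every round beforehand and adapts only in its choice of items.

Auletta, Ferraioli and Vinci \cite{AFV24} raised this question, called the worst-case loss the \emph{budget-adaptivity gap}, and bounded it when the rounds share one total budget. Plans are often restricted in less regular ways. Opening a round may have a set-up cost, large purchases may be discounted, some rounds may exclude others, and several resources may be limited at once. Moreover, a customer reached in one round may be worthless in the next. In this work, we show that planning budgets in advance loses only a constant factor in all these situations, and we find the optimal constants.

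\paragraph{Related Works.}
The closest work is \cite{AFV24}, on Stochastic Budgeted Multi-round Submodular Maximization (SBMSm). For strongly adaptive submodular objectives, summed over the rounds under a total budget, it proves that the gap lies in $[e/(e-1),2]$. It asks for tight bounds, and for results on other optimization problems. Its upper bound gives each round the \emph{expected} spending of an optimal policy, which need not be feasible when the constraint is not convex. Guarantees against policies of a given expected size also appear in \cite{EKM21}, for a greedy policy that stops adaptively. Multi-round influence maximization in which each node counts once was introduced in \cite{SHYC18}, with prescribed per-round budgets.

The standard adaptivity gap \cite{DGV08} compares adaptive policies with those that fix the items themselves. For monotone submodular functions of \emph{independent} items, it is $e/(e-1)$ under a matroid constraint \cite{AN16}. Under arbitrary prefix-closed constraints it was bounded by $3$ in \cite{GNS17}, and Bradac, Singla and Zuzic \cite{BSZ19} showed that it is exactly $2$. These results do not cover influence maximization with full-adoption feedback, where cascades are correlated. There, for a cardinality constraint and $n$ nodes, de Azevedo and Hennebelle \cite{AH26} recently proved an upper bound of $O(\log n/\log\log n)$ and a lower bound of about $2.618$. Such lower bounds do not carry over to partially adaptive policies, which can follow the cascades within a round.

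\paragraph{Our Contribution.}
Strong adaptive submodularity consists of adaptive submodularity and a second condition, which we call \emph{history-boundedness} (Definition~\ref{def:hb}). Our three tight bounds use the second condition only. It holds for influence maximization, and also for stochastic probing with any monotone subadditive function.

We first show that, for history-bounded objectives summed over the rounds, the gap is at most $e$ under every downward-closed constraint (Theorem~\ref{thm:up}). Under the other assumptions of \cite{AFV24}, this gives a constant-factor algorithm whenever linear objectives can be approximated within a constant over the constraint (Corollary~\ref{cor:alg}). The proof samples the budgets from a simulated run of the optimal policy, an idea from \cite{GNS16}, and applies the randomized doubling of online bidding \cite{CKNY08} to the quantiles of the spending.

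The factor $e$ is optimal, already for weighted influence maximization under one constraint of the form $\sum_t b_t^\gamma\le B$ (Theorem~\ref{thm:low}). The hard network is a chain of seed groups in which a success activates a window of later groups, tuned so that the size of the window, suitably scaled, is a martingale. Since the gap of submodular stochastic probing is at most $2$ by \cite{BSZ19}, this separates the two applications considered in \cite{AFV24}.

If the rounds are coupled by a monotone submodular function with history-bounded marginals, the gap becomes exactly $e+1$, and it is tight for weighted influence maximization with each node counted once (Theorems~\ref{thm:cup} and~\ref{thm:clow}). The lower bound inserts our network into the tight example of \cite{BSZ19}.

Finally, we return to a total budget $B$ and $n$ items. If $B\ge(2+\sqrt2)n$, the gap of additive history-bounded instances is exactly $1+1/\sqrt2\approx1.707$ (Theorem~\ref{thm:total}); the tight instances are not adaptive submodular. For SBMSm itself, with no restriction on $B$, the gap is larger than $1.584>e/(e-1)$ and at most $15/8$ (Theorem~\ref{thm:sbmsm}). We do not determine this last constant.

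\section{Model and Definitions}\label{sec:model}
\paragraph{Preliminary Notation.}
We write $\llbracket i,k\rrbracket:=\{i,\ldots,k\}$ and $[k]:=\llbracket1,k\rrbracket$, and $\one[\cdot]$ for the indicator of an event.

\subsection{Rounds, Policies and Constraints}
There are $T$ rounds and a set $V$ of $n$ items. Round $t$ has a hidden state $\eta_t=(\eta_t(v))_{v\in V}$, drawn from a known distribution with finite support. States of different rounds are independent, while the coordinates of one state may be correlated. Selecting $v$ in round $t$ reveals $\eta_t(v)$, and the \emph{partial state} $\langle S\rangle$ records what the items of $S$ have revealed. The objective $f_t(S,\eta_t)$ is non-decreasing in $S$ and satisfies $f_t(\emptyset,\eta_t)=0$.

A \emph{policy} $\pi$, possibly randomized, visits the rounds in order. At each step, based on all its observations, it selects a new item or moves to the next round. Let $S_t$ be the set selected in round $t$ and $N_t:=|S_t|$. In an \emph{additive} instance, the value of $\pi$ is $\sigma(\pi):=\E[\sum_tf_t(S_t,\eta_t)]$.

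A \emph{constraint} is a non-empty set $\cB\subseteq\llbracket0,n\rrbracket^T$ that is closed under decreasing coordinates. A policy is \emph{feasible} if $(N_1,\ldots,N_T)\in\cB$ always holds. It is \emph{partially adaptive} if it fixes $\vec b\in\cB$ in advance and selects at most $b_t$ items in round $t$. A \emph{total budget} is the constraint $\sum_tb_t\le B$, for an integer $B$.

\begin{definition}[following \cite{AFV24}]
Let $OPT$ and $OPT_P$ be the largest values of a feasible policy and of a partially adaptive one. The \emph{budget-adaptivity gap} of an instance with $OPT>0$ is $OPT/OPT_P$. The gap of a class of instances is the supremum over the class.
\end{definition}

Let $OPT_t(b)$ be the largest expected value of $f_t$ achievable by adaptively selecting at most $b$ items in round $t$. In an additive instance, independence gives $OPT_P=\max_{\vec b\in\cB}\sum_tOPT_t(b_t)$.

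\subsection{Properties of the Objective Functions}
\begin{definition}\label{def:hb}
The objective $f_t$ is \emph{history-bounded} if, for every partial state $\langle S\rangle$ of positive probability and every $k$, any adaptive selection of at most $k$ further items increases $f_t$ by at most $OPT_t(k)$ in expectation, conditioned on $\langle S\rangle$. An additive instance is history-bounded if every $f_t$ is.
\end{definition}

This is condition (ii) of \cite[Definition 3]{AFV24}; a related condition is the policywise submodularity of \cite{TY22}. The objective is \emph{adaptive submodular} \cite{GK11} if the conditional expected increment $\Delta_t(v\mid\langle S\rangle)$ of an item $v$ never increases when the partial state is extended. It is \emph{strongly adaptive submodular} if it has both properties. Instances of SBMSm are additive, have strongly adaptive submodular objectives, and have a total budget.

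We use Definition~\ref{def:hb} through one inequality. Consider a randomized single-round policy for round $t$ that selects $N$ items. Let $p_j:=\Prob[N\ge j]$, and let $\Delta_j$ be the expected increment at step $j$, counted as $0$ when the step is not taken. The event $N\ge i$ is determined by the random bits and the first $i-1$ observations. Conditioning on these, we obtain
\begin{equation}\label{eq:window}
\sum_{j=i}^k\Delta_j\le p_i\cdot OPT_t(k-i+1)\qquad\text{for all }1\le i\le k.
\end{equation}

\subsection{Coupled Rounds}
In a \emph{coupled} instance, round $t$ produces a subset $A_t(S,\eta_t)$ of a finite universe. This subset is determined by $\langle S\rangle$, grows with $S$, and is empty for $S=\emptyset$. The value of a policy is $\E[g(\bigcup_tA_t(S_t,\eta_t))]$, where $g$ is monotone and submodular with $g(\emptyset)=0$. The instance is \emph{history-bounded} if, for every round $t$ and subset $Y$ of the universe, the marginal objective
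\[
f_t^Y(S,\eta_t):=g(Y\cup A_t(S,\eta_t))-g(Y)
\]
is history-bounded. We write $OPT_t^Y(b)$ for its optimum with $b$ items. A partially adaptive policy may use the outcomes of earlier rounds to choose its items.

\subsection{Applications}
\paragraph{Influence Maximization.}
The items are the nodes of a directed graph with non-negative node weights. In each round, every edge is \emph{live} independently, with a probability that may depend on the round. A seed \emph{activates} the nodes reachable from it along live edges, and the policy observes them. The objective of a round is the weight of its active nodes, and it is strongly adaptive submodular \cite[Appendix A]{AFV24}. If each node counts only once over all rounds, we get a coupled instance. It is history-bounded, because $f_t^Y$ is obtained by setting the weights in $Y$ to zero.

\paragraph{Subadditive Stochastic Probing.}
Suppose that the coordinates of $\eta_t$ are independent, and that $f_t$ is a monotone subadditive function of the set $\{(v,\eta_t(v)):v\in S\}$. Any continuation from $\langle S\rangle$ can be run from the start, where it sees the same distribution. By subadditivity, its value there is at least its increment after $\langle S\rangle$. Hence $f_t$ is history-bounded.

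\section{Budget-adaptivity Gap under General Constraints}
In this section, we show that the gap of additive history-bounded instances is exactly $e$. We begin with the upper bound.

\begin{theorem}\label{thm:up}
Every additive history-bounded instance satisfies $OPT\le e\cdot OPT_P$, whatever the constraint $\cB$. This holds even if the fully adaptive policy may move back and forth between rounds.
\end{theorem}
\begin{proof}
Let $\pi^*$ be an optimal policy. The states of the rounds other than $t$ are independent of $\eta_t$, so we may regard them as random bits. The selections of $\pi^*$ in round $t$ then form a randomized single-round policy. By Lemma~\ref{lem:stop} below,
\[
OPT=\sum_t\E[f_t(S_t,\eta_t)]\le e\cdot\E\Big[\sum_tOPT_t(N_t)\Big]\le e\cdot OPT_P,
\]
where the last inequality holds since $(N_1,\ldots,N_T)$ always belongs to $\cB$.
\end{proof}

\begin{corollary}\label{cor:alg}
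Consider additive instances whose objectives satisfy the assumptions of \cite{AFV24}: they are strongly adaptive submodular, their increments are at most a polynomially bounded $\Lambda$, and they can be evaluated and conditionally sampled in polynomial time. Suppose that $\max_{\vec b\in\cB}\sum_t\sum_{i\le b_t}w_{t,i}$ has a polynomial-time $\alpha$-approximation for non-negative weights $w_{t,i}$. Then a partially adaptive policy of expected value at least $\alpha\frac{e-1}{e^2}\,OPT-\epsilon$ can be run in time polynomial in the input size and $1/\epsilon$.
\end{corollary}
\begin{proof}
Let $GR_t(b)$ be the value of $b$ steps of the sampled adaptive greedy policy in round $t$, with precision and failure probability $\delta$. By \cite[Lemma 5]{AFV24}, $GR_t(b)\ge(1-1/e)OPT_t(b)-\delta(1+\Lambda)b$. By \cite[Proposition 2]{AFV24}, sampling gives non-negative estimates $w_{t,i}$ of $GR_t(i)-GR_t(i-1)$ that are all accurate within $\delta$ with probability at least $1-\delta$. Compute $\vec b$ from these weights and run the greedy policy with these budgets. If the estimates are accurate, its value is at least $\alpha(1-1/e)OPT_P-nT\delta(3+\Lambda)$. The opposite event costs at most $\delta nT\Lambda$. Set $\delta:=\epsilon/(nT(3+2\Lambda))$ and apply Theorem~\ref{thm:up}.
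\end{proof}

For example, a constraint $\sum_tc_t(b_t)\le B$ with arbitrary non-negative, non-decreasing costs leads to a multiple-choice knapsack problem, so $\alpha$ can be taken arbitrarily close to $1$ \cite{Law79}. The next theorem shows that constraints of this kind already force the factor $e$.

\begin{theorem}\label{thm:low}
For every $c<e$, there is an additive instance of weighted influence maximization, with a constraint $\sum_tb_t^\gamma\le B$ for some $\gamma\in(0,1)$, whose budget-adaptivity gap exceeds $c$.
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,1)$. Take $\gamma,d,D$ from Lemma~\ref{lem:hard} below and $T_0$ from Lemma~\ref{lem:rep} below. For a small $\theta>0$ and a set $Z$, a \emph{batch} consists of $T_0$ rounds, each played on the network of Lemma~\ref{lem:hard}, with the constraint
\[
\sum_{t\in[T_0]}b_t^\gamma\le B:=(1+\epsilon)T_0d .
\]
Let $\beta:=\theta B$ and $c_\epsilon:=(1-\epsilon)(e-\epsilon)/(1+\epsilon)$. Our instance is one batch, where the nodes of $Z$ have weight $1/|Z|$ and all others have weight $0$.

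By Lemma~\ref{lem:hard}(a), a partially adaptive policy hits $Z$ in at most $\sum_t\theta b_t^\gamma\le\beta$ rounds in expectation. Without a hit, it gains only the nodes of $Z$ that it seeds. Hence $OPT_P\le\beta+T_0B^{1/\gamma}/|Z|$. By Lemmas~\ref{lem:rep} and~\ref{lem:hard}(b), a feasible policy activates all of $Z$ in at least
\begin{equation}\label{eq:batch}
(1-\epsilon)T_0(e-\epsilon)\theta d=c_\epsilon\beta
\end{equation}
rounds in expectation. The claim follows by taking $\epsilon$ small and then $|Z|$ large.
\end{proof}

\begin{remark}
Adaptive submodularity cannot replace history-boundedness in Theorem~\ref{thm:up}. Let $f_t(S,\eta_t)=\min\{|S|,M\}$, where $M=n$ with probability $1/\sqrt n$, $M=1$ otherwise, and every item reveals $M$. This objective is adaptive submodular, and $OPT_t(b)\le1+b/\sqrt n$. Selecting $M$ items has expected cost and value about $\sqrt n$. By Lemma~\ref{lem:rep}, many such rounds have gap $\Omega(\sqrt n)$ under a total budget.
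\end{remark}

\subsection{Technical Lemmas}
The first lemma says that a stopping rule can be replaced by an independent budget with the same distribution.

\begin{lemma}\label{lem:stop}
If $f_t$ is history-bounded, a randomized single-round policy that selects $N$ items has value at most $e\cdot\E[OPT_t(N)]$.
\end{lemma}
\begin{proof}
We use the notation of \eqref{eq:window}. Let $Q(s):=|\{j\ge1:p_j>s\}|$. If $s$ is uniform in $(0,1)$, then $\Prob[Q(s)\ge j]=p_j$, so $Q(s)$ is distributed as $N$. For $u>0$, let $J(u):=\{j\ge1:u/e<p_j\le u\}$. This is an interval, since $p_j$ is non-increasing. If $J(u)=\llbracket i,k\rrbracket$ is non-empty, then $u<e$, $p_i\le u$ and $k\le Q(u/e)$. Thus \eqref{eq:window} gives
\[
\sum_{j\in J(u)}\Delta_j\le u\cdot OPT_t(Q(u/e)).
\]
An index $j$ with $p_j>0$ belongs to $J(u)$ exactly for $u\in[p_j,ep_j)$, and $du/u$ integrates to $1$ over this range. Therefore
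\[
\sum_j\Delta_j=\int_0^e\sum_{j\in J(u)}\Delta_j\,\frac{du}{u}\le\int_0^eOPT_t(Q(u/e))\,du=e\cdot\E[OPT_t(N)].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rep}
For all $\epsilon,d,D>0$ there is $T_0$ with the following property. Let $\gamma\in(0,1]$, and let $\pi$ be a single-round policy with $N^\gamma\le D$ and $\E[N^\gamma]\le d$. Consider $T\ge T_0$ independent copies of the round, under the constraint $\sum_tb_t^\gamma\le B$ with $B\ge(1+\epsilon)Td$. Then a feasible policy decides before each round whether to run $\pi$, and runs it in any given round with probability at least $1-\epsilon$.
\end{lemma}
\begin{proof}
Run $\pi$ in round $t$ if $\sum_{t'<t}N_{t'}^\gamma\le B-D$. By Chebyshev's inequality, for $\epsilon Td>D$ the total cost of $T$ independent runs exceeds $B-D$ with probability at most $TD^2/(\epsilon Td-D)^2$. This tends to $0$.
\end{proof}

Our network is easiest to describe with coins that activate a whole set of nodes at once. Placing a hub node behind a single edge would not implement such a coin, since a policy could seed the hub. The following lemma, proved in Appendix~\ref{app:relay}, implements it with nodes that are all nearly useless as seeds.

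\begin{lemma}\label{lem:relay}
Let $U$ be a non-empty finite set of nodes and $p,\delta\in(0,1)$. There is an acyclic network on new nodes, called a \emph{relay}, with a set of entry nodes and with edges into $U$, such that:
\begin{itemize}
\item[(a)] the subset of $U$ reached from the entry nodes is within total variation distance $\delta$ of the random set that equals $U$ with probability $p$ and $\emptyset$ otherwise;
\item[(b)] each single new node reaches $U$ with probability at most $\delta$.
\end{itemize}
\end{lemma}

We say that a set $Z$ is \emph{hit} if a live edge from an active node enters $Z$.

\begin{lemma}\label{lem:hard}
For every $\epsilon\in(0,1)$ there are $\gamma\in(0,1)$ and $d,D,\theta^*>0$ with the following property. For every $\theta\in(0,\theta^*]$ and every non-empty finite set $Z$, there is a network in which the nodes of $Z$ have no outgoing edges and:
\begin{itemize}
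\item[(a)] for every $b$, any policy with at most $b$ seeds hits $Z$ with probability at most $\theta b^\gamma$;
\item[(b)] some policy with $N^\gamma\le D$ and $\E[N^\gamma]\le d$, which seeds no node of $Z$, activates all of $Z$ with probability at least $(e-\epsilon)\theta d$.
\end{itemize}
\end{lemma}
\begin{proof}
Take integers $a,m,K\ge2$ and a real $\rho\in(0,\frac1{2a})$, to be fixed at the end. Set
\begin{gather*}
q:=\frac1{a+1},\qquad z:=\frac1{1-q}=1+\frac1a,\qquad\gamma:=\frac{\ln z}{\ln K},\qquad\theta_0:=a\rho z^{-m},\\
\theta:=\theta_0\Big(z^{1-a}+\frac{2z^m}{K}\Big),\qquad d:=2^\gamma\Big(\frac ma+2\Big),\qquad D:=2^\gamma z^m .
\end{gather*}
The proof has five parts.

\medskip\noindent\emph{1. The ideal network.}
Besides $Z$, there are disjoint groups $X_1,\ldots,X_{m+a}$ with $|X_l|=K^l$. The last $a$ groups are called \emph{terminal}. Each node of $X_l$ has an independent coin with heads probability $q_l$. If the node is active and its coin shows heads, it activates all of $U_l$, where $U_l:=X_{l+1}\cup\cdots\cup X_{l+a}$ for $l\le m$ and $U_l:=Z$ for $l>m$. A group \emph{fires} if one of its coins shows heads. We choose $q_l$ so that $X_l$ fires with probability $q$ for $l\le m$ and $\rho$ for $l>m$. Since $q_l\le-\ln(1-q_l)$, we have $q_l\le K^{-l}$ in the first case and $q_l\le2\rho K^{-l}$ in the second.

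A non-terminal node hits $Z$ only if its coin shows heads and some terminal group fires. A terminal node hits $Z$ with probability $q_l$. In both cases,
\begin{equation}\label{eq:single}
\Prob[\text{a given node of $X_j$ alone hits }Z]\le a\rho K^{-j}=\theta_0z^mK^{-j}.
\end{equation}

\medskip\noindent\emph{2. Cascades in the ideal network.}
For $0\le l\le m$ and $0\le x\le a$, let $F(l,x)$ be the expected number of terminal groups that end up active when $X_{l+1},\ldots,X_{l+x}$ are seeded. We claim that
\begin{equation}\label{eq:mart}
F(l,x)=x\,z^{l-m}.
\end{equation}
This is clear if $l=m$ or $x=0$. Otherwise, according to whether $X_{l+1}$ fires,
\[
F(l,x)=qF(l+1,a)+(1-q)F(l+1,x-1).
\]
Since $qa+(1-q)(x-1)=x/z$, backward induction on $l$ proves \eqref{eq:mart}.

Let $X_{\le l}$ be the union of the groups of index at most $l$. Seeding it activates at most $az^{l-a-m}$ terminal groups in expectation. Indeed, for $a\le l\le m+a$ the groups of index at most $l-a$ activate nothing new, so the expectation is $F(l-a,a)$. For $l<a$ it is $F(0,l)=lz^{-m}$, and $l/a\le z^{l-a}$ by Bernoulli's inequality. For $l>m+a$ it is $a$. The terminal coins are independent of which terminal groups are active, so
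\begin{equation}\label{eq:prefix}
\Prob[X_{\le l}\text{ hits }Z]\le\theta_0z^{l-a}\qquad\text{for every }l\ge0.
\end{equation}

\medskip\noindent\emph{3. The real network, and property (a).}
Replace the coin of each node $u\in X_l$ by a private relay with parameters $U_l,q_l,\delta$, and join $u$ to its entry nodes by edges of probability $1$. Let $W:=\sum_l|X_l|$. By Lemma~\ref{lem:relay}(a), the two networks can be coupled so that, except with probability $W\delta$, every set of group nodes activates the same group nodes and nodes of $Z$ in both.

Property (a) is trivial unless $1\le b\le\theta^{-1/\gamma}$. Given such a $b$ and a policy, let $l:=\lceil\log_Kb\rceil$. Expose first the cascade of $X_{\le l}$ and then those of the policy's seeds in order, each time revealing the edges that leave newly reached nodes. The next seed is determined by the revealed edges and the policy's random bits, and the other edges keep their distribution. A seed that was already reached reveals nothing. Any other seed lies outside $X_{\le l}$, and causes the first hit with conditional probability at most the probability that it hits $Z$ alone. By \eqref{eq:single}, \eqref{eq:prefix} and Lemma~\ref{lem:relay}(b),
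\[
\Prob[\text{the policy hits }Z]\le\theta_0z^{l-a}+b\,\theta_0z^mK^{-l-1}+(b+1)W\delta\le\theta_0\Big(z^{l-a}+\frac{2z^m}K\Big),
\]
provided that $(\theta^{-1/\gamma}+1)W\delta\le\theta_0z^m/K$. Since $b^\gamma\ge\max\{1,z^{l-1}\}$, the right-hand side is at most $\theta b^\gamma$.

\medskip\noindent\emph{4. The policy for property (b).}
Seed the whole of $X_1$, then the whole of $X_2$, and so on. Stop after the first group whose cascade activates a node of a later group, or after $X_m$. Stopping after $X_l$ gives $N^\gamma\le(2K^l)^\gamma=2^\gamma z^l\le D$.

In the ideal network, for $l\in[m]$, the first group to fire is $X_l$ with probability $q(1-q)^{l-1}=z^{-l}/a$, and none of these $m$ groups fires with probability $z^{-m}$. Hence $\E[N^\gamma]\le2^\gamma(m/a+1)$. Given that $X_l$ fires first, the number $J\le a$ of active terminal groups has mean $F(l,a)=az^{l-m}$. Then all of $Z$ is activated with probability
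\[
\E[1-(1-\rho)^J]\ge(1-a\rho)\rho\,\E[J]=(1-a\rho)\theta_0z^l.
\]
Summing over $l\in[m]$ gives probability at least $(1-a\rho)\theta_0m/a$. By the coupling, for small enough $\delta$ the policy has $\E[N^\gamma]\le d$ in the real network, and activates all of $Z$ with probability at least $(1-2a\rho)\theta_0m/a$.

\medskip\noindent\emph{5. Choice of the parameters.}
The last probability, divided by $\theta d$, equals
\[
(1-2a\rho)\cdot\frac{m}{m+2a}\cdot\frac{2^{-\gamma}}{z^{1-a}+2z^m/K}.
\]
Choose $a$ with $z^{a-1}>e-\epsilon$, then $m$ large, and then $K$ large, so that $\gamma$ is close to $0$. The ratio then exceeds $e-\epsilon$ for all sufficiently small $\rho$. The numbers $\gamma,d,D$ do not depend on $\rho$ or $Z$, and $\theta$ is proportional to $\rho$. Thus every sufficiently small $\theta$ is obtained.
\end{proof}

\section{Budget-adaptivity Gap with Coupled Rounds}
In this section, we show that coupling the rounds raises the gap by exactly $1$.

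\begin{theorem}\label{thm:cup}
Every coupled history-bounded instance satisfies $OPT\le(e+1)\cdot OPT_P$, whatever the constraint $\cB$.
\end{theorem}
\begin{proof}
Simulate an optimal policy on an independent copy $(\eta'_t)_t$ of the states. Let $S'_t$, $N_t$ and $A'_t$ be its selection, spending and outcome in round $t$. In the real instance, use the budgets $(N_1,\ldots,N_T)\in\cB$. Let $Y_t$ be the union of the real outcomes of the first $t$ rounds, with $Y_0=\emptyset$. In round $t$, run an optimal policy with $N_t$ items for $f_t^{Y_{t-1}}$. This is a mixture of partially adaptive policies, so $\E[g(Y_T)]\le OPT_P$.

By monotonicity and submodularity of $g$,
\begin{equation}\label{eq:sub}
g\Big(\bigcup_tA'_t\Big)\le g(Y_T)+\sum_t\big(g(Y_T\cup A'_t)-g(Y_T)\big)\le g(Y_T)+\sum_tf_t^{Y_{t-1}}(S'_t,\eta'_t).
\end{equation}
Condition on the simulated and the real histories before round $t$. They determine $Y_{t-1}$. They are also independent of $\eta'_t$, because the real history depends on the simulation only through $N_1,\ldots,N_{t-1}$. Hence Lemma~\ref{lem:stop} applies to the simulated round $t$, and
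\[
\E\big[f_t^{Y_{t-1}}(S'_t,\eta'_t)\big]\le e\cdot\E\big[OPT_t^{Y_{t-1}}(N_t)\big]=e\cdot\E[g(Y_t)-g(Y_{t-1})].
\]
Taking expectations in \eqref{eq:sub} gives $OPT\le(1+e)\E[g(Y_T)]$.
\end{proof}

For the lower bound we adapt the example of \cite[Section 3.2]{BSZ19}, replacing each of its items by a batch.

\begin{theorem}\label{thm:clow}
For every $c<e+1$, there are an instance of weighted influence maximization, with each node counted once over all rounds, and a constraint $\cB$ for which the budget-adaptivity gap exceeds $c$.
\end{theorem}
\begin{proof}
We use the batches and the notation of the proof of Theorem~\ref{thm:low}, with $\theta$ small enough that $\beta<1$. Whatever happened before a batch, a partially adaptive policy hits $Z$ during it with probability at most $\beta$. For the adaptive policy of \eqref{eq:batch}, call a round successful if it activates all of $Z$. By Lemma~\ref{lem:hard}(a), the expected number of successes after the first is at most $T_0\theta D$. Hence the batch contains a success with probability at least
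\[
s:=\frac{c_\epsilon\beta}{1+T_0\theta D}.
\]
By ignoring successes at random, the policy can \emph{record} a success for the batch with probability exactly $s$.

Take an integer $H$ and disjoint sets $Z_0,\ldots,Z_{H-1}$ of a common size $\zeta$. The nodes of $Z_k$ have weight $(1-\beta)^k/\zeta$, and all other nodes have weight $0$. For $0\le k\le i<H$ there is a batch $(i,k)$, played on a network with $Z=Z_k$; in its rounds all other edges have probability $0$. The batches are ordered lexicographically. A \emph{schedule} is a sequence $(k_i)_{i<H}$ with $k_0=0$ and $k_i\in\{k_{i-1},i\}$. A vector belongs to $\cB$ if it satisfies the constraint of every batch and, for some schedule, is zero outside the batches $(i,k_i)$.

Consider a partially adaptive policy. Let $0=h_0<\cdots<h_r$ be the distinct values of its schedule, and $h_{r+1}:=H$. The set $Z_{h_j}$ can be hit in $h_{j+1}-h_j$ batches, and the other sets cannot be hit. Adding the weight of the seeds themselves, we get
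\[
OPT_P\le\sum_{j=0}^r(1-\beta)^{h_j}\big(1-(1-\beta)^{h_{j+1}-h_j}\big)+\frac{HT_0B^{1/\gamma}}{\zeta}\le1+\frac{HT_0B^{1/\gamma}}{\zeta}.
\]

Now consider the policy that plays batch $(i,k_i)$ adaptively, and sets $k_{i+1}:=i+1$ after a recorded success and $k_{i+1}:=k_i$ otherwise. It is feasible, and its recorded successes collect distinct sets $Z_k$. The number $G\ge1$ of batches needed for a recorded success is geometric with parameter $s$, and
\[
x:=\E[(1-\beta)^G]=\frac{s(1-\beta)}{s+\beta-s\beta}.
\]
The expected weight collected by recorded successes depends only on $s,\beta,H$. As $H\to\infty$, it increases to
\[
\sum_{j\ge0}x^j=1+\frac{s(1-\beta)}{\beta}.
\]
This tends to $1+c_\epsilon$ as $\theta\to0$. The claim follows by choosing, in this order, $\epsilon$ small, $\theta$ small, $H$ large and $\zeta$ large.
\end{proof}

\section{Budget-adaptivity Gap under a Total Budget}\label{sec:total}
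In this section, instances are additive and the constraint is $\sum_tb_t\le B$. We assume $B\le nT$, as otherwise the gap is $1$. We extend $OPT_t$ to real arguments by linear interpolation. The rounding lemma \cite[Lemma 2]{AFV24}, whose proof uses only this piecewise linearity, and the monotonicity of $OPT_t$ give
\begin{equation}\label{eq:round}
\sum_tOPT_t(x_t)\le OPT_P\qquad\text{for all real }x_t\ge0\text{ with }\sum_tx_t\le B.
\end{equation}
Fix an optimal policy, and let $v_t$ be its expected value in round $t$.

\begin{theorem}\label{thm:total}
The budget-adaptivity gap of additive history-bounded instances with a total budget $B\ge(2+\sqrt2)n$ is exactly $C:=1+1/\sqrt2$.
\end{theorem}
\begin{proof}
The lower bound is in Appendix~\ref{app:total}. For the upper bound, choose $d_t\in[\E[N_t],n]$ with $\sum_td_t=B$, discard the rounds with $d_t=0$, and let $L_t:=\sqrt2\,d_t$. By Lemma~\ref{lem:shift} below,
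\begin{equation}\label{eq:mix}
v_t\le\frac1{L_t}\int_0^{L_t}OPT_t(x)\,dx+(C-1)\,OPT_t(L_t).
\end{equation}
We use the following theorem of Wang and Wang \cite{WW16}. Distributions with non-increasing densities on supports $[0,L_t]$ and means $\mu_t$ admit a coupling with constant sum if $\max_tL_t\le\sum_t\mu_t\le\sum_tL_t-\max_tL_t$.

Fix $\kappa\in(0,1)$. Let $R_t$ be uniform on $[0,L_t]$ with probability $1/C$, and uniform on $[0,\kappa L_t]$ otherwise. Its density is non-increasing, and $L_t/(2C)\le\mu_t\le L_t/2$. Since $B\ge2Cn$,
\[
\sum_tL_t-\sum_t\mu_t\ \ge\ \sum_t\mu_t\ \ge\ \frac{\sqrt2B}{2C}\ \ge\ \sqrt2n\ \ge\ \max_tL_t.
\]
So we can couple the $R_t$ in such a way that, almost surely,
\[
\sum_t(L_t-R_t)=\sum_t(L_t-\mu_t)\le\sqrt2B\Big(1-\frac1{2C}\Big)=B.
\]
By \eqref{eq:round}, $\sum_t\E[OPT_t(L_t-R_t)]\le OPT_P$. As $\kappa\to0$, the quantity $C\cdot\E[OPT_t(L_t-R_t)]$ tends to the right-hand side of \eqref{eq:mix}. Hence $OPT\le C\cdot OPT_P$.
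\end{proof}

\begin{theorem}\label{thm:sbmsm}
The budget-adaptivity gap of SBMSm is larger than $1.584$ and at most $15/8$.
\end{theorem}
\begin{proof}
The lower bound is in Appendix~\ref{app:sbmsm}. For the upper bound, by \eqref{eq:round} it suffices to show that $v_t\le\frac{15}8w$, where $w:=OPT_t(d)$ and $d:=\E[N_t]>0$. The greedy argument of \cite{GK11} gives, for all integers $j,k\ge0$,
\begin{equation}\label{eq:greedy}
OPT_t(j)\le OPT_t(k)+j\big(OPT_t(k+1)-OPT_t(k)\big).
\end{equation}
Indeed, run an optimal policy with $k$ items, reaching $\langle S\rangle$, and then one with $j$ items that ignores these observations. The resulting value is at least $OPT_t(j)$. By adaptive submodularity, each of the $j$ further steps adds at most $\E[\max_v\Delta_t(v\mid\langle S\rangle)]\le OPT_t(k+1)-OPT_t(k)$.

Let $\mu/d$ be the minimum of $OPT_t(k+1)-OPT_t(k)$ over the integers $0\le k<d$. Then $OPT_t(xd)\le w-\mu(1-x)$ for $x\in[0,1]$. Moreover, \eqref{eq:greedy} at the minimizing $k$ and interpolation give $OPT_t(xd)\le w+\mu x$ for all $x\ge0$. Applying Lemma~\ref{lem:shift} with $L=d$ and with $L=5d/2$, we obtain
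\[
v_t\le2w-\frac\mu2,\qquad
v_t\le\frac25\Big[\Big(w-\frac\mu2\Big)+\Big(\frac32w+\frac{21}8\mu\Big)+\Big(w+\frac52\mu\Big)\Big]=\frac75w+\frac{37}{20}\mu.
\]
The first bound is at most $\frac{15}8w$ if $\mu\ge w/4$, and the second is if $\mu\le w/4$.
\end{proof}

\subsection{A Technical Lemma}
The following lemma refines the block decomposition of \cite[Lemma 1]{AFV24} by shifting the blocks at random.

\begin{lemma}\label{lem:shift}
If $f_t$ is history-bounded and $L>0$, a randomized single-round policy that selects $N$ items has value at most
\[
\frac1L\int_0^LOPT_t(x)\,dx+\frac{\E[N]}L\,OPT_t(L).
\]
\end{lemma}
\begin{proof}
For $x\in[0,L)$, split the step indices among the intervals $(0,x],(x,x+L],(x+L,x+2L],\ldots$ The first interval contributes at most $OPT_t(x)$ to $\sum_j\Delta_j$. By \eqref{eq:window}, an interval $(y,y+L]$ contributes at most $p_{\lfloor y\rfloor+1}\,OPT_t(\lfloor y+L\rfloor-\lfloor y\rfloor)$. Averaging over $x$,
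\[
\sum_j\Delta_j\le\frac1L\int_0^LOPT_t(x)\,dx+\frac1L\sum_{i\ge0}p_{i+1}\int_i^{i+1}OPT_t(\lfloor y+L\rfloor-i)\,dy.
\]
Each inner integral equals the interpolated value $OPT_t(L)$, and $\sum_{i\ge0}p_{i+1}=\E[N]$.
\end{proof}

\section{Conclusions}
For history-bounded objectives, fixing the budgets in advance loses a constant factor under every downward-closed constraint. The optimal constant is $e$ for additive rounds and $e+1$ for submodularly coupled rounds, and influence maximization is a worst case for both. For additive rounds sharing a total budget $B\ge(2+\sqrt2)n$, it is $1+1/\sqrt2$.

Three questions remain. The first is the exact gap of SBMSm, now known to lie in $(1.584,1.875]$. Our lower bound does not use influence maximization, whose gap under a total budget could still be $e/(e-1)$. The second is whether Theorem~\ref{thm:total} holds for small budgets as well. The third is whether a polynomial-time partially adaptive policy can avoid the extra factor $1-1/e$ in Corollary~\ref{cor:alg}.

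\appendix
\section{Proof of Lemma~\ref{lem:relay}}\label{app:relay}
Consider the branching process in which each individual has two potential children, each present independently with probability $r>1/2$. It survives with probability $h=1-((1-r)/r)^2$, and on survival its generation sizes tend to infinity almost surely \cite{AtN72}. Choose $r$ so that $0<h\le\delta/2$. The values $1-(1-h)^R$ increase to $1$ in steps of at most $h$, so some $R\ge1$ satisfies $|1-(1-h)^R-p|\le\delta/2$. The probability $s_j$ that generation $j$ is non-empty decreases to $h$. Fix $j_0$ with $s_{j_0}\le\delta$, and let $\tau:=\delta/(2^{j_0}|U|)$.

The relay consists of $R$ complete binary trees of depth $k$, whose roots are the entry nodes. Tree edges point away from the roots and have probability $r$. Each leaf has an edge of probability $\tau$ to every node of $U$.

A node at height $j\ge j_0$ reaches a leaf with probability $s_j\le\delta$. A lower node has at most $2^{j_0}$ leaves below it, so it reaches $U$ with probability at most $2^{j_0}|U|\tau=\delta$. This proves (b) for every $k$.

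The number of leaves reached from the roots is distributed as generation $k$ of the process started with $R$ individuals. This is eventually $0$ with probability $(1-h)^R$, and tends to infinity otherwise. Since $\tau$ is fixed, as $k\to\infty$ the reached subset of $U$ converges in distribution to the set that is $\emptyset$ with probability $(1-h)^R$ and $U$ otherwise. Hence (a) holds for large $k$.\qed

\section{Missing Proofs from Section~\ref{sec:total}}
\subsection{Lower Bound of Theorem~\ref{thm:total}}\label{app:total}
Fix an integer $L\ge1$ and let $\alpha:=L/\sqrt2$. Define $p_j:=1$ for all integers $j\le1$, and
\begin{equation}\label{eq:rec}
(\alpha+L)\,p_i=p_{i-1}+\cdots+p_{i-L}\qquad\text{for }i\ge2.
\end{equation}
By induction, this sequence is positive and non-increasing. It decays geometrically, since $p_i\le\frac L{\alpha+L}p_{i-L}$. Let $M\ge1$ be a random integer with $\Prob[M\ge j]=p_j$, and $d:=\E[M]$. Summing \eqref{eq:rec} over $i\ge2$ gives $(\alpha+L)(d-1)=Ld+L(L-1)/2$, that is, $d=1+(L+1)/\sqrt2$.

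\paragraph{The Round.}
There are $n$ items. Every set of $k$ items has value $r_1+\cdots+r_k$, where
\[
r_j:=\alpha\,\one[j=1]+\frac{p_{j-L}}{p_j}\,\one[M\ge j]+\one[M<j-L].
\]
We arrange that any $k$ items reveal the bits $\one[M>j]$ for $j\le k$, and nothing more about $M$, by using secret sharing \cite{Sha79}. Over a prime field with more than $n$ elements, for each $j\in[n]$ independently draw a uniform polynomial $P_j$ of degree less than $j$ with $P_j(0)=\one[M>j]$. Item $v\in[n]$ reveals $(P_j(v))_{j\in[n]}$. Then $k$ items determine $P_j$ for $j\le k$, while for $j>k$ the revealed values are uniform and independent of $M$.

\paragraph{History-boundedness.}
We have $\E[r_j]=\alpha\one[j=1]+1$, so $OPT_t(k)=\alpha+k$ for $k\in[n]$. Suppose that $i-1\ge1$ items have been selected. If they show that $M<i$, every later $r_j$ is at most $1$. Otherwise they show only that $M\ge i$, and for $j\ge i$,
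\[
\E[r_j\mid M\ge i]=\frac{p_{j-L}+\max\{p_i-p_{j-L},0\}}{p_i}=\max\Big\{\frac{p_{j-L}}{p_i},1\Big\}.
\]
These terms are at least $1$, and by \eqref{eq:rec} their total excess over $1$ is $\sum_{j=i}^{i+L-1}(p_{j-L}/p_i-1)=\alpha$. Thus $k$ further items add at most $\alpha+k$, as required.

\paragraph{The Gap.}
A policy can select exactly $\min\{M,n\}$ items. Its expected cost is at most $d$, and its value is $v_n:=\alpha+\sum_{j=1}^np_{j-L}$, which tends to $\alpha+L+d$ as $n\to\infty$. Take $T$ copies of the round and $B:=\lceil(1+\epsilon)Td\rceil$. For large $T$ we have $B\ge(2+\sqrt2)n$, and Lemma~\ref{lem:rep} gives $OPT\ge(1-\epsilon)Tv_n$. On the other hand, $OPT_P\le T\alpha+B$. Hence the gap of the class is at least
\[
\frac{\alpha+L+d}{\alpha+d}=1+\frac{L}{1+(2L+1)/\sqrt2},
\]
which tends to $1+1/\sqrt2$ as $L\to\infty$.\qed

\subsection{Lower Bound of Theorem~\ref{thm:sbmsm}}\label{app:sbmsm}
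Let $p:=15/16$, $\rho:=e^{-3}$ and $\psi(x):=\min\{1,\,1-4\rho+\rho x\}$. The line $1-4\rho+\rho x$ is tangent to $1-e^{-x}$ at $x=3$. Hence, for $x\ge0$, the concave function
\[
\Phi(x):=p(1-e^{-x})+(1-p)\psi(x)
\]
is at least $1-e^{-x}$.

\paragraph{The Round.}
Take an integer $s\ge20$ and $n:=s^2$ items. The round has type 1 with probability $p$ and type 2 otherwise, and every item reveals the type. In type 1, each item is independently \emph{good} with probability $1-e^{-1/s}$, which it also reveals; a set has value $1$ if it contains a good item and $0$ otherwise. In type 2, a non-empty set $S$ has value $\psi(|S|/s)$. Thus $OPT_t(k)=\Phi(k/s)$ for $k\in[n]$.

\paragraph{Strong Adaptive Submodularity.}
Initially, every item has expected increment at least $(1-p)(1-4\rho)>1/20$. After the first observation, expected increments are at most $1/s$ and never increase. So the objective is adaptive submodular. After any non-empty observation, $k$ further items add at most $1-e^{-k/s}$ in type 1. In type 2 they add at most $\min\{\rho k/s,4\rho\}$, which is also at most $1-e^{-k/s}$, by concavity and $4\rho<1-e^{-4}$. Both amounts are at most $\Phi(k/s)$, so the objective is history-bounded.

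\paragraph{The Gap.}
Select one item and, in type 1, continue until a good item is found or the items run out. As $s\to\infty$, the expected cost $d$ of this policy satisfies $d/s\to p$, and its value $v$ tends to $p+(1-p)(1-4\rho)=1-\rho/4$. Take $T$ copies of the round and $B:=\lceil(1+\epsilon)Td\rceil$. For large $T$, Lemma~\ref{lem:rep} gives $OPT\ge(1-\epsilon)Tv$, while concavity gives $OPT_P\le T\,\Phi(B/(Ts))$. Hence the gap of SBMSm is at least
\[
\frac{1-\rho/4}{\Phi(p)}\ge\frac{0.98755}{0.62335}>1.584.
\]
This completes the proof.\qed

\end{document}
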